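\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, bm, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Elementary Proof of the Generalization Bound for Deep Compound Gaussian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compound Gaussian networks solve linear inverse problems by unrolling an alternating minimization into trainable layers. Lyons, Raj, and Cheney bounded their generalization error by means of Rademacher complexity, a vector contraction inequality, and Dudley's entropy integral. We prove their bound, with the stated constants, without any of these tools. The only result we quote is Hoeffding's inequality. The proof rests on one observation: a bounded Lipschitz family of functions, restricted to a parameter ball of radius $1/2$, recentered, and magnified by two, is a family of the same kind. The worst exponential moment $W$ of the generalization error over all such families therefore satisfies $W\leq C\sqrt{W}$ for an explicit $C$. The resulting bound is somewhat sharper than the original one.
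\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}ll}
$\mathbb{N}[d]$ & The integers $1,\ldots,d$.\\
$\odot$ & Entrywise product of vectors.\\
$\norm{\cdot}_p$ & The $\ell_p$ norm of a vector, or the induced norm of a matrix.\\
$\mathcal{P}_{0,b}$ & Entrywise clipping to $[0,b]$.\\
$\rho_b$ & Nearest-point map onto $\{\bm{v}:\norm{\bm{v}}_2\leq b\}$.\\
$A_{\bm{z}}$ & $=A\,\textnormal{Diag}(\bm{z})$, where $A\in\mathbb{R}^{m\times n}$ is the sensing matrix.\\
$\mathcal{T}_{\bm{y}}(\bm{z};P)$ & $=(A_{\bm{z}}^TA_{\bm{z}}+P^{-1})^{-1}A_{\bm{z}}^T\bm{y}$, the Tikhonov solution.
\end{tabular}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a signal from few linear measurements is a basic task in tomography and compressive sensing. Following Gregor and LeCun~\cite{GL}, one can turn an iterative recovery method into a deep neural network by giving each iteration its own trainable weights. For a compound Gaussian (CG) prior, this leads to the generalized compound Gaussian network (G-CG-Net) of Lyons, Raj, and Cheney~\cite{LRC}. Their main result, \cite[Theorem 1]{LRC}, is a generalization error bound (GEB) for this network.

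Two features put this GEB beyond the usual argument with one fine net and a union bound. It decays as $N_s^{-1/2}$ in the number $N_s$ of training samples, whereas a single net loses a factor $\sqrt{\ln N_s}$. It also involves the measurements only through the largest \emph{observed} norm, although their distribution may be unbounded. The proof in~\cite{LRC} secures both features by combining the Rademacher generalization theorem~\cite[Theorem 26.5]{SB}, which rests on symmetrization and McDiarmid's inequality, with Maurer's vector contraction inequality~\cite{Maurer}, Dudley's inequality~\cite{Dudley}, and an estimate of the entropy integral. We show that Hoeffding's inequality suffices. The proof has three parts.
\begin{enumerate}
\item One matrix identity and one scalar recursion show that the network is Lipschitz in its parameters (Section~\ref{sec:lip}).
\item One net of mesh $1/2$ and the Cauchy--Schwarz inequality give a uniform deviation bound for bounded Lipschitz families, with no $\ln N_s$ (Proposition~\ref{prop:max}).
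\item Cutting off the loss at a quantile of the measurement norm accounts for the largest observed norm (Appendix~\ref{app:proof}).
\end{enumerate}

The method of~\cite{LRC} comes from Behboodi, Rauhut, and Schnoor~\cite{BRS}; see also~\cite{SBR} and the survey~\cite{CMR}. We keep its reduction to a Lipschitz estimate, and our first part condenses the calculation in~\cite[Section IV]{LRC}. Like Long and Sedghi~\cite{LS}, who credit Barron, Birg\'e, and Massart~\cite{BBM}, we work with the scalar losses and not with the vector outputs. Their Lemma 2.3 is the closest statement we know to Proposition~\ref{prop:max}. It has unspecified constants and is deduced from chaining bounds, including one of Gin\'e and Guillou~\cite{GG}. Thus the form of Proposition~\ref{prop:max} is known, and what we offer is its short proof, which compresses chaining into a single self-bounding step. That step is akin to the inductive proofs of exponential maximal inequalities for partial sums by M\'oricz, Serfling, and Stout~\cite{MSS}, and to the way the error term is absorbed when an operator norm is computed on a net~\cite[Lemma 4.4.1]{Ver}. The comparison of a sample maximum with a quantile is the idea behind Wilks's tolerance limits~\cite{Wilks}.

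\subsection{Generalization Error}

The training set $\mathcal{S}=\{(\overline{\bm{y}}_i,\overline{\bm{c}}_i)\}_{i\in\mathbb{N}[N_s]}$ consists of independent measurement--signal pairs with common law $\mathcal{D}$. For a bounded measurable function $f$ of such a pair, put
\[
\Delta(f)=\E_{(\bm{y},\bm{c})\sim\mathcal{D}}f(\bm{y},\bm{c})-\frac{1}{N_s}\sum_{i=1}^{N_s}f(\overline{\bm{y}}_i,\overline{\bm{c}}_i).
\]
This random variable is linear in $f$. When $f(\bm{y},\bm{c})=L(\wh{\bm{c}}(\bm{y}),\bm{c})$ for an estimator $\wh{\bm{c}}$ and a loss $L$, the two terms are the \textbf{actual loss} $\mathcal{L}(\wh{\bm{c}})$ and the \textbf{empirical loss} $\mathcal{L}_{\mathcal{S}}(\wh{\bm{c}})$. Our task is to bound their difference for all network weights at once. Estimators and losses are taken to be measurable throughout.

\section{Generalized Compound Gaussian Network}

A CG prior factors the signal as $\bm{c}=\bm{z}\odot\bm{u}$, with a scale variable $\bm{z}$ and a Gaussian variable $\bm{u}$. From a noisy measurement $\bm{y}=A\bm{c}+\bm{\nu}$, G-CG-Net estimates the two factors in turn. It starts at $\bm{z}_0=\mathcal{P}_{0,b}(A^T\bm{y}/\norm{A}_2)$ and computes
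\begin{align*}
\bm{u}_k&=\mathcal{T}_{\bm{y}}(\bm{z}_k;P_u), && 0\leq k\leq K,\\
\bm{z}_k^{(j)}&=\mathcal{P}_{0,z_\infty}\big(g_k^{(j)}(\bm{z}_k^{(j-1)},\bm{u}_{k-1};\vartheta_k^{(j)})\big), && k\in\mathbb{N}[K],\ j\in\mathbb{N}[J],
\end{align*}
where $\bm{z}_k^{(0)}=\bm{z}_{k-1}$ and $\bm{z}_k=\bm{z}_k^{(J)}$. The output is
\[
\wh{\bm{c}}(\bm{y};\bm{\Theta})=\rho_{c_{\max}}(\bm{z}_K\odot\bm{u}_K).
\]
The update $g_k^{(j)}$ may depend on $\bm{y}$ and has weights $\vartheta_k^{(j)}=(\bm{\theta}_{k,d}^{(j)})_{d\in\mathbb{N}[D]}$. The parameter $\bm{\Theta}$ collects these weights and the covariance matrix $P_u$.

\section{Generalization Error Bounds}

We first recall the hypotheses of~\cite{LRC}, and then give the constants and the theorem.

\subsection{Boundedness Assumptions}

\begin{assumption}\label{as:bounds}
Almost surely, $\norm{\bm{c}}_2\leq c_{\max}$ and all scale variables, including $\bm{z}_0$, obey $\norm{\bm{z}}_\infty\leq z_\infty$. The weight $\bm{\theta}_{k,d}^{(j)}$ ranges over the ball $\norm{\bm{\theta}}_{(d)}\leq\omega_d$ of a norm on $\mathbb{R}^{\alpha_d}$. The matrix $P_u$ ranges over the set $\mathcal{P}$ of scalar, diagonal, tridiagonal, or arbitrary symmetric matrices with spectrum in $[p_{\min},p_{\max}]$, where $p_{\min}>0$.
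\end{assumption}

In these four cases $\mathcal{P}$ lies in a linear space of dimension $\dim(\mathcal{P})=1$, $n$, $2n-1$, or $n(n+1)/2$. We regard $\bm{\Theta}$ as a list of $M=KJD+1$ blocks $\bm{\theta}_q$, each with a norm, a dimension, and a radius:
\[
\big(\bm{\theta}_q,\norm{\cdot}_{(q)},\alpha_q,\omega_q\big)=
\begin{cases}
\big(P_u,\norm{\cdot}_2,\dim(\mathcal{P}),p_{\max}\big), & q=0,\\
\big(\bm{\theta}_{k,d}^{(j)},\norm{\cdot}_{(d)},\alpha_d,\omega_d\big), & q=(k,j,d).
\end{cases}
\]
A tilde marks quantities computed from the same $\bm{y}$ with a second parameter $\wt{\bm{\Theta}}$, and $\delta_q=\norm{\bm{\theta}_q-\wt{\bm{\theta}}_q}_{(q)}$.

\subsection{G-CG-Net}

\begin{assumption}\label{as:loss}
For all arguments, $|L(\bm{x}_1,\bm{x})|\leq c$ and $|L(\bm{x}_1,\bm{x})-L(\bm{x}_2,\bm{x})|\leq\tau\norm{\bm{x}_1-\bm{x}_2}_2$.
\end{assumption}

\begin{assumption}\label{as:update}
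Let $\norm{\bm{y}}_2\leq Y$, and let $(\bm{z},\bm{u})$ and $(\wt{\bm{z}},\wt{\bm{u}})$ be the inputs that $g_k^{(j)}$ receives under any two parameters. Then
\[
\norm{g_k^{(j)}(\bm{z},\bm{u};\vartheta_k^{(j)})-g_k^{(j)}(\wt{\bm{z}},\wt{\bm{u}};\wt{\vartheta}_k^{(j)})}_2
\leq r_{k,1}^{(j-1)}\norm{\bm{z}-\wt{\bm{z}}}_2+r_{k,2}^{(j-1)}\norm{\bm{u}-\wt{\bm{u}}}_2+\sum_{d=1}^D r_{k,d,3}^{(j-1)}\delta_{(k,j,d)},
\]
where the coefficients $r\geq0$ are constants or, more generally, nondecreasing functions of $Y$.
\end{assumption}

This is \cite[Assumption 3]{LRC} in the form in which it is used there. Dependence on $Y$ is allowed because it occurs in the applications in~\cite{LRC}. The printed wording of that assumption ties $\bm{u}$ to the Tikhonov solution at the same $\bm{z}$, and for $J=1$ it implies ours. For $J\geq2$ the network holds $\bm{u}$ fixed while $\bm{z}$ moves, and the proof of~\cite[Proposition 6]{LRC} applies the inequality to these pairs, as we do. Appendix~\ref{app:example} shows that the GEB would be false if they were left out.

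The constants below are those of~\cite{LRC}, written as functions of $Y$. Set
\begin{gather*}
c_1=p_{\max}Y\norm{A}_2\big(1+2z_\infty^2p_{\max}\norm{A}_2^2\big),\qquad
c_2=z_\infty Y\norm{A}_2(p_{\max}/p_{\min})^2,\\
c_3=z_\infty\big(c_1+p_{\max}Y\norm{A}_\infty\big),\\
\wh{r}_{k,1}=\prod_{j=1}^Jr_{k,1}^{(j-1)},\qquad
\wh{r}_{k,2}=\sum_{j=1}^Jr_{k,2}^{(j-1)}\prod_{\ell=j}^{J-1}r_{k,1}^{(\ell)},\qquad
\wh{r}_{k,d,3}^{(j)}=r_{k,d,3}^{(j-1)}\prod_{\ell=j}^{J-1}r_{k,1}^{(\ell)},
\end{gather*}
and, with $\pi_k=\prod_{\ell=k+1}^K(\wh{r}_{\ell,1}+c_1\wh{r}_{\ell,2})$,
\begin{equation}\label{eq:kappa}
\kappa_0(Y)=c_3c_2\sum_{k=1}^K\pi_k\wh{r}_{k,2}+z_\infty c_2,\qquad
\kappa_{(k,j,d)}(Y)=c_3\pi_k\wh{r}_{k,d,3}^{(j)}.
\end{equation}
Each $\kappa_q$ is nondecreasing in $Y$. At $y_{\max}=\max_i\norm{\overline{\bm{y}}_i}_2$ they equal the constants $\kappa$ and $\kappa_{k,d}^{(j)}$ of~\cite{LRC}.

\begin{theorem}[GEB for G-CG-Net]\label{thm:main}
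Suppose that Assumptions~\ref{as:bounds}--\ref{as:update} hold. Let $\varepsilon\in(0,1)$ and $x_q=4M\omega_q\kappa_q(y_{\max})/c_{\max}$. With probability at least $1-\varepsilon$, every network $\wh{\bm{c}}=\wh{\bm{c}}(\cdot\,;\bm{\Theta})$ satisfies
\begin{align}
\mathcal{L}(\wh{\bm{c}})-\mathcal{L}_{\mathcal{S}}(\wh{\bm{c}})
&\leq\frac{4\tau c_{\max}}{\sqrt{N_s}}\sqrt{\sum_q\alpha_q\ln(5+2x_q)}+4c\sqrt{\frac{2\ln(3/\varepsilon)}{N_s}}\label{eq:sharp}\\
&\leq\frac{8\tau c_{\max}}{\sqrt{N_s}}\sum_q\sqrt{\alpha_q\ln\big(e(1+x_q)\big)}+4c\sqrt{\frac{2\ln(4/\varepsilon)}{N_s}}.\label{eq:orig}
\end{align}
\end{theorem}

The bound (\ref{eq:orig}) is that of \cite[Theorem 1]{LRC}. It follows from (\ref{eq:sharp}) because $5+2x\leq(e(1+x))^2$ for $x\geq0$ and the square root is subadditive. We prove (\ref{eq:sharp}) in Appendix~\ref{app:proof}.

\section{Lipschitz Property of G-CG-Net}\label{sec:lip}

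Throughout this section Assumptions~\ref{as:bounds} and~\ref{as:update} are in force, and $\bm{y}$ is fixed with $\norm{\bm{y}}_2\leq Y$.

\subsection{Properties of the Tikhonov Solution}

\begin{lemma}\label{lem:tik}
Let $\bm{u}=\mathcal{T}_{\bm{y}}(\bm{z};P)$ and $\wt{\bm{u}}=\mathcal{T}_{\bm{y}}(\wt{\bm{z}};\wt{P})$, where $\norm{\bm{z}}_\infty,\norm{\wt{\bm{z}}}_\infty\leq z_\infty$ and $P,\wt{P}\in\mathcal{P}$. Then
\[
\norm{\bm{u}}_2\leq z_\infty p_{\max}Y\norm{A}_2\leq z_\infty c_1,\qquad
\norm{\bm{u}-\wt{\bm{u}}}_2\leq c_1\norm{\bm{z}-\wt{\bm{z}}}_2+c_2\norm{P-\wt{P}}_2.
\]
\end{lemma}
\begin{proof}
The matrix $G=A_{\bm{z}}^TA_{\bm{z}}+P^{-1}$ satisfies $G\succeq p_{\max}^{-1}I$, so $\norm{G^{-1}}_2\leq p_{\max}$. Together with $\norm{A_{\bm{z}}}_2\leq\norm{A}_2\norm{\bm{z}}_\infty$, this gives the first claim. Put $\bm{w}=\bm{z}-\wt{\bm{z}}$. Subtracting the equations $G\bm{u}=A_{\bm{z}}^T\bm{y}$ and $\wt{G}\wt{\bm{u}}=A_{\wt{\bm{z}}}^T\bm{y}$ gives
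\[
G(\bm{u}-\wt{\bm{u}})=A_{\bm{w}}^T\bm{y}-\big(A_{\bm{z}}^TA_{\bm{w}}+A_{\bm{w}}^TA_{\wt{\bm{z}}}+P^{-1}(\wt{P}-P)\wt{P}^{-1}\big)\wt{\bm{u}},
\]
since the matrix in parentheses is $G-\wt{G}$. Hence
\[
\norm{\bm{u}-\wt{\bm{u}}}_2\leq p_{\max}Y\norm{A}_2\norm{\bm{w}}_2+p_{\max}\big(2z_\infty\norm{A}_2^2\norm{\bm{w}}_2+p_{\min}^{-2}\norm{P-\wt{P}}_2\big)\norm{\wt{\bm{u}}}_2.
\]
Inserting $\norm{\wt{\bm{u}}}_2\leq z_\infty p_{\max}Y\norm{A}_2$ gives the second claim.
\end{proof}

\subsection{Lipschitz Property of Network Outputs}

\begin{prop}\label{prop:lip}
Any two parameters satisfy $\norm{\wh{\bm{c}}(\bm{y};\bm{\Theta})-\wh{\bm{c}}(\bm{y};\wt{\bm{\Theta}})}_2\leq2\sum_q\kappa_q(Y)\,\delta_q$.
\end{prop}
\begin{proof}
Let $e_k^{(j)}=\norm{\bm{z}_k^{(j)}-\wt{\bm{z}}_k^{(j)}}_2$ and $e_k=\norm{\bm{z}_k-\wt{\bm{z}}_k}_2$. Clipping is $1$-Lipschitz, so Assumption~\ref{as:update} and Lemma~\ref{lem:tik} give
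\[
e_k^{(j)}\leq r_{k,1}^{(j-1)}e_k^{(j-1)}+r_{k,2}^{(j-1)}(c_1e_{k-1}+c_2\delta_0)+\sum_dr_{k,d,3}^{(j-1)}\delta_{(k,j,d)}.
\]
Iterate over $j$ from $e_k^{(0)}=e_{k-1}$, and then over $k$ from $e_0=0$:
\begin{align}
e_k&\leq(\wh{r}_{k,1}+c_1\wh{r}_{k,2})e_{k-1}+c_2\wh{r}_{k,2}\delta_0+\sum_{j,d}\wh{r}_{k,d,3}^{(j)}\delta_{(k,j,d)},\nonumber\\
e_K&\leq\sum_k\pi_k\Big(c_2\wh{r}_{k,2}\delta_0+\sum_{j,d}\wh{r}_{k,d,3}^{(j)}\delta_{(k,j,d)}\Big).\label{eq:eK}
\end{align}
The map $\rho_{c_{\max}}$ is also $1$-Lipschitz. By Lemma~\ref{lem:tik}, the two outputs therefore differ by at most
\[
\norm{\bm{u}_K}_2\,e_K+z_\infty\norm{\bm{u}_K-\wt{\bm{u}}_K}_2\leq2z_\infty c_1e_K+z_\infty c_2\delta_0\leq2(c_3e_K+z_\infty c_2\delta_0).
\]
By (\ref{eq:eK}) and (\ref{eq:kappa}), the right side is at most $2\sum_q\kappa_q(Y)\delta_q$.
\end{proof}

The corresponding estimate in \cite[Theorem 14]{LRC} has no factor $2$. It is derived from the case $p=\infty$ of \cite[Proposition 12]{LRC}, which can fail: for $A=\bm{y}=(1,1)^T$, $z=1$, and $P=1/8$, the Tikhonov solution is $1/5$ and the asserted bound is $1/8$. Proposition~\ref{prop:lip} avoids that step, and the factor $2$ costs nothing in (\ref{eq:orig}).

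\section{Conclusion and Future Work}

The GEB for G-CG-Net follows from Hoeffding's inequality, a rescaling argument, and a short Lipschitz calculation. Treating all blocks with one net also moves the sum over blocks inside the square root. If the coefficients $r$ stay bounded and only $K$ and $J$ grow, then $\ln(1+x_q)=\mathcal{O}(KJ)$. In that case (\ref{eq:sharp}) is $\mathcal{O}(KJ/\sqrt{N_s})$, while (\ref{eq:orig}) gives $\mathcal{O}((KJ)^{3/2}/\sqrt{N_s})$. This is in line with the dependence on parameter count and depth known for other architectures~\cite{LS,SBR}.

We have not revisited the values of the coefficients $r$ for the two particular networks treated in~\cite{LRC}, which play no role in Theorem~\ref{thm:main}. Our bound still counts parameters, so it leaves open the question in~\cite{LRC} of why these networks do well on small training sets.

\section{Appendix: Preliminaries}

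\subsection{Hoeffding's Inequality}

\begin{lemma}[Hoeffding~\cite{Hoeffding}]\label{lem:hoeff}
If $f$ is measurable and $|f|\leq a$, then for all $\beta,\eta>0$,
\[
\E\,e^{\beta\Delta(f)}\leq e^{\beta^2a^2/(2N_s)}\qquad\text{and}\qquad
\Pr\big(\Delta(f)>a\sqrt{2\eta}\big)\leq e^{-N_s\eta}.
\]
\end{lemma}

\subsection{Bounded Lipschitz Families}

Fix finitely many normed spaces of dimensions $\alpha_q$, and give their product the norm $\norm{t}=\max_q\norm{t_q}$. For fixed radii $\lambda_q\geq1$, let
\[
U=\{t:\norm{t_q}\leq\lambda_q\text{ for all }q\},\qquad Q=\prod_q(1+4\lambda_q)^{\alpha_q}.
\]
Call a family $(h_t)_{t\in T}$ of measurable functions of $(\bm{y},\bm{c})$ \textbf{admissible} if $\emptyset\neq T\subseteq U$ and, pointwise,
\[
|h_t|\leq1,\qquad|h_s-h_t|\leq\norm{s-t}\qquad(s,t\in T).
\]
The supremum $Z=\sup_{t\in T}\Delta(h_t)$ is measurable, because it can be taken over a countable dense subset of $T$.

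\begin{prop}\label{prop:max}
For every admissible family and all $\beta,\eta>0$,
\[
\E\,e^{\beta Z}\leq Q^2e^{2\beta^2/N_s}\qquad\text{and}\qquad
\Pr\Big(Z>4\sqrt{(\ln Q)/N_s}+2\sqrt{2\eta}\Big)\leq e^{-N_s\eta}.
\]
\end{prop}
\begin{proof}
Fix $\beta$, and let $W$ be the supremum of $\E\,e^{\beta Z}$ over \emph{all} admissible families. It is finite because $Z\leq2$.

Consider one admissible family. If points of $T$ are more than $1/2$ apart, the balls of radius $1/4$ around them are disjoint and lie in the product of the balls of radii $\lambda_q+1/4$. Comparing volumes shows that there are at most $Q$ such points. Let $T_0$ be a largest set of this kind. Every $t\in T$ then has the form $s+v/2$ with $s\in T_0$ and $\norm{v}\leq1$.

For each $s\in T_0$, the magnified family
\[
h_v^{s}=2(h_{s+v/2}-h_s),\qquad\text{indexed by }\{v:\norm{v}\leq1,\ s+v/2\in T\},
\]
is again admissible. Indeed, its index set contains $0$ and lies in $U$, while $|h_v^s|\leq\norm{v}\leq1$ and $|h_v^s-h_w^s|\leq\norm{v-w}$. Put $Z_s=\sup_v\Delta(h_v^s)$. Since $h_{s+v/2}=h_s+h_v^s/2$,
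\[
Z=\max_{s\in T_0}\big(\Delta(h_s)+Z_s/2\big).
\]
Bound the maximum of the exponentials by their sum, and apply Cauchy--Schwarz and Lemma~\ref{lem:hoeff}:
\[
\E\,e^{\beta Z}\leq\sum_{s\in T_0}\big(\E\,e^{2\beta\Delta(h_s)}\big)^{1/2}\big(\E\,e^{\beta Z_s}\big)^{1/2}\leq Q\,e^{\beta^2/N_s}\sqrt{W}.
\]
The family was arbitrary, so $W\leq Q\,e^{\beta^2/N_s}\sqrt{W}$, which proves the first claim.

For $x>0$, Markov's inequality with $\beta=N_sx/4$ now gives $\Pr(Z>x)\leq Q^2e^{-N_sx^2/8}$. The threshold in the second claim satisfies $N_sx^2/8\geq2\ln Q+N_s\eta$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{app:proof}

\textbf{Step (1)} cuts off the loss at a deterministic radius that $y_{\max}$ is likely to reach. \textbf{Step (2)} applies Proposition~\ref{prop:max} to the truncated losses. \textbf{Step (3)} adds up the errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
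Let $f_{\bm{\Theta}}(\bm{y},\bm{c})=L(\wh{\bm{c}}(\bm{y};\bm{\Theta}),\bm{c})$ and $\eta=\ln(3/\varepsilon)/N_s$. As $\Delta(f_{\bm{\Theta}})\leq2c$ always, we may assume $2\eta\leq1$. Blocks with $\omega_q=0$ are constant and are omitted.

Let $B=\min\{c,\tau c_{\max}\}$. Take $f_*=0$ if $B=c$, and $f_*(\bm{y},\bm{c})=L(\bm{0},\bm{c})$ otherwise. Network outputs have norm at most $c_{\max}$, so Assumption~\ref{as:loss} gives
\begin{equation}\label{eq:center}
|f_*|\leq c,\qquad|f_{\bm{\Theta}}-f_*|\leq B.
\end{equation}
If $B=0$, Lemma~\ref{lem:hoeff} applied to $f_*$ proves the theorem. So let $B>0$.

\textbf{Step (1).} Let $R\geq0$ be a $(1-\eta)$-quantile of $\norm{\bm{y}}_2$ under $\mathcal{D}$, so that
\[
\Pr(\norm{\bm{y}}_2>R)\leq\eta\leq\Pr(\norm{\bm{y}}_2\geq R).
\]
The event
\begin{equation}\label{eq:E1}
y_{\max}\geq R
\end{equation}
fails with probability at most $(1-\eta)^{N_s}\leq\varepsilon/3$. For $|f|\leq c$, let $\bar f$ equal $f$ where $\norm{\bm{y}}_2\leq R$ and $-c$ elsewhere. Passing from $f$ to $\bar f$ cannot raise the sample average, and it lowers the mean by at most $2c\eta$. Hence $\Delta(f)\leq\Delta(\bar f)+2c\eta$. With $h_{\bm{\Theta}}=(\bar f_{\bm{\Theta}}-\bar f_*)/B$, this gives
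\begin{equation}\label{eq:split}
\Delta(f_{\bm{\Theta}})\leq B\Delta(h_{\bm{\Theta}})+\Delta(\bar f_*)+2c\eta.
\end{equation}

\textbf{Step (2).} Define the deterministic radii and norm
\[
\lambda_q=1+\frac{2\tau M\omega_q\kappa_q(R)}{B},\qquad
\norm{\bm{\Theta}}=\max_q\frac{\lambda_q}{\omega_q}\norm{\bm{\theta}_q}_{(q)}.
\]
Every parameter then lies in $U$, and $|h_{\bm{\Theta}}|\leq1$ by (\ref{eq:center}). Where $\norm{\bm{y}}_2>R$, all the $h_{\bm{\Theta}}$ vanish. Elsewhere, Assumption~\ref{as:loss} and Proposition~\ref{prop:lip} give
\[
|h_{\bm{\Theta}}-h_{\wt{\bm{\Theta}}}|\leq\frac{2\tau}{B}\sum_q\kappa_q(R)\delta_q\leq\frac1M\sum_q\frac{\lambda_q}{\omega_q}\delta_q\leq\norm{\bm{\Theta}-\wt{\bm{\Theta}}}.
\]
The family $(h_{\bm{\Theta}})$ is thus admissible. By Proposition~\ref{prop:max} and Lemma~\ref{lem:hoeff}, each of the events
\begin{equation}\label{eq:E2}
\sup_{\bm{\Theta}}\Delta(h_{\bm{\Theta}})\leq4\sqrt{(\ln Q)/N_s}+2\sqrt{2\eta},\qquad
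\Delta(\bar f_*)\leq c\sqrt{2\eta}
\end{equation}
fails with probability at most $\varepsilon/3$.

\textbf{Step (3).} With probability at least $1-\varepsilon$, all three events in (\ref{eq:E1}) and (\ref{eq:E2}) occur. Since $B\leq c$ and $2\eta\leq\sqrt{2\eta}$, (\ref{eq:split}) then gives
\begin{equation}\label{eq:last}
\sup_{\bm{\Theta}}\Delta(f_{\bm{\Theta}})\leq4B\sqrt{(\ln Q)/N_s}+4c\sqrt{2\eta}.
\end{equation}
Put $\sigma=\tau c_{\max}/B\geq1$. By (\ref{eq:E1}) we have $\kappa_q(R)\leq\kappa_q(y_{\max})$. This and Bernoulli's inequality yield
\[
1+4\lambda_q\leq5+2\sigma x_q\leq(5+2x_q)^{\sigma}.
\]
As $B^2\sigma\leq(\tau c_{\max})^2$, it follows that $B^2\ln Q\leq(\tau c_{\max})^2\sum_q\alpha_q\ln(5+2x_q)$. Substituting in (\ref{eq:last}) proves (\ref{eq:sharp}), and with it (\ref{eq:orig}).
\end{proof}

\section{Appendix: The Scope of Assumption~\ref{as:update}}\label{app:example}

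This example is not needed for the proof. It shows that (\ref{eq:orig}) can fail if the inequality in Assumption~\ref{as:update} is imposed only on pairs $(\bm{z},\mathcal{T}_{\bm{y}}(\bm{z};P))$.

Take $J=2$, and set $m$, $n$, $K$, $D$, $A$, $b$, $z_\infty$, $c_{\max}$, $p_{\min}$, $p_{\max}$, $\alpha_1$, and $\omega_1$ equal to $1$. Let the signal be uniform on $[1/2,1]$ and observed without noise, and let $L(x_1,x_2)=\min\{1,|x_1-x_2|\}$. Index the finite subsets of $[1/2,1]$ as $F_\theta$ with $\theta\in[-1,1]$. Let $g_1^{(1)}=0$. Let $g_1^{(2)}(z,u;\theta)$ be $1$ if $u\neq\mathcal{T}_y(z;1)$ and $y\in F_\theta$, and $0$ otherwise.

Both updates vanish on the pairs $(z,\mathcal{T}_y(z;1))$. All coefficients $r$ could then be $0$, and (\ref{eq:orig}) would tend to $0$ as $N_s\to\infty$. However, the second update receives $z=0$ and $u=y^2/(1+y^2)\neq0$, so the network returns $y/2$ on $F_\theta$ and $0$ elsewhere. When $F_\theta$ is the set of training measurements, the empirical loss is at most $1/2$ and the actual loss is $3/4$.

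\end{document}
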